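\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Ruling Out Default Ambiguity: Exact Conditions\\ for Regular Loss-Free Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a financial network with debts and credit default swaps (CDSs), the clearing problem can have several solutions, and choosing a good one is computationally hard. We ask which regulations exclude this \emph{default ambiguity}, assuming that there are no default costs and that every bank has positive funds. A theorem of Papp and Wattenhofer states that it suffices to keep short positions off all cycles of the dependency graph. We refute this with three banks, and we show that minimizing the number of defaults remains NP-hard to approximate to an $n^{1-\epsilon}$ factor under this restriction.

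We then give exact conditions. A \emph{topology} lists the permitted contracts, where debts to the outside world and debts alongside a CDS are always permitted. We prove that a topology guarantees a unique solution for all weights and funds if and only if it has no cycle that contains an even number of short positions and is \emph{open}, a combinatorial property expressing that the cycle can draw money from outside. Testing this is coNP-complete, already with two CDSs. Among the capital rules that depend only on how much CDS protection a bank has bought and sold, the weakest one that guarantees uniqueness demands funds equal to the sum of the two amounts. Under this rule, the solution can be found up to distance $\epsilon$ in time polynomial in the input size and $1/\epsilon$. Finally, if every CDS is naked and has a party that cannot default, then the positions that need such backing are exactly those on cycles with an even number of short positions.
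\end{abstract}

\section{Introduction}

When a shock hits a network of banks, an authority has to determine who is in default and how much each defaulting bank pays. This is the \emph{clearing problem}. If banks only hold ordinary debts and each bank has some funds of its own, the contracts determine the answer. This changes with credit default swaps (CDSs), which allow a bank to profit from the default of another. The same contracts can then be settled in several consistent ways, each with its own winners and losers. This is known as \emph{default ambiguity}.

Papp and Wattenhofer \cite{PW} showed that an authority can hardly resolve such a situation after the fact: for many natural objectives, even a rough approximation of the best solution is NP-hard. They therefore asked which restrictions prevent ambiguity in advance. A regulator has two instruments for this. It can restrict the network structure, and it can require banks to hold funds. The conclusion of \cite{PW} is that a combination works: if every bank has positive funds (the system is \emph{regular}) and no cycle of dependencies contains a short position (the system is \emph{RFC}), then the solution is unique.

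Our starting point is that this statement is false. We present a regular RFC system with three banks and three solutions. We also show that copies of any one ambiguous system, together with an acyclic set of further banks, already make several objectives of \cite{PW} inapproximable. It is therefore important to know precisely where ambiguity begins. We determine this boundary for both instruments, always assuming regular systems without default costs.

Our main result characterizes the network structures that have a unique solution for all contract weights and all funds. The obstruction is a cycle of dependencies with two properties. It must contain an \emph{even} number of short positions, so that a change reinforces itself along the cycle. It must also be \emph{open}, so that the conservation of money does not cancel this reinforcement. If no such cycle exists, the solution is unique, even if many cycles contain short positions. If one exists, then ambiguity occurs for an open set of parameters, even if no cycle contains a short position. This converse uses two conventions: banks may owe money to the outside world, and a bank that may write a CDS to another bank may also owe it an ordinary debt.

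We then show that the criterion is coNP-complete to test, and we identify several cases where it is easy. One of them gives a corrected form of the theorem of \cite{PW}.

Finally, we turn to funds. Without any restriction on the structure, the solution is unique if the funds of each bank cover the total weight of the CDSs it has bought and sold. This is a demanding requirement, but every weaker rule in terms of these two totals fails. Under this rule the solution can also be approximated efficiently. The two instruments can be combined, since only positions on even cycles need to be backed by funds. If every CDS is naked and has a party that cannot default, then none of these positions can be exempted.

\section{Related Work}

Eisenberg and Noe \cite{EN} introduced the clearing problem for debts. They showed that with positive funds, the solution is unique and computable in polynomial time. For networks without short positions, uniqueness has since been studied under general division rules \cite{CH}. With default costs \cite{RV}, multiplicity is tied to cycles of dependencies \cite{JP}.

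The model with CDSs is due to Schuldenzucker, Seuken and Battiston \cite{SSB,SSB2}. They discovered default ambiguity, defined the colored dependency graph, and showed that RFC systems have a solution even with default costs. Most later work concerns the complexity of finding a solution or deciding its properties \cite{IKV,IKV2,DHK,Cer}; the work of \cite{IKV} also gives cycle conditions for irrational solutions. The closest work to ours is \cite{PW}. To our knowledge, no necessary and sufficient structural condition for uniqueness was known in this model.

Our methods have precedents in other fields. Thomas' rule, proved in general by Soul\'e \cite{Soule}, states that multiple steady states require a positive feedback cycle. Proving injectivity by expanding a Jacobian determinant into terms of equal sign is a standard technique for chemical reaction networks \cite{CF,BC,MFR}. Soliman \cite{Sol} used it to discard positive cycles that are neutralized by conservation laws; see also \cite{BFS}. The uniqueness half of our characterization adapts these ideas, and openness is our counterpart of Soliman's condition. For transistor circuits, an exact structural criterion was found by Nielsen and Willson \cite{NW}. We also use the classical link between negative principal minors and multiple solutions of complementarity problems \cite{STW}, and we compare solutions by their largest ratio, as in Thompson's metric \cite{Tho}. What our setting adds is that recovery rates are capped, covered CDSs constrain the weights, and every obstruction must be realized by actual contracts with positive funds.

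\section{Model definition}\label{sec:model}

\subsection{Banks and contracts}

We use the model of \cite{SSB} in the notation of \cite{PW}. There is a set $B$ of $n$ banks, and bank $v$ has \emph{funds} $e_v$. A \emph{debt} of weight $\delta_{u,v}\ge0$ obliges $u$ to pay $\delta_{u,v}$ to $v\neq u$. A \emph{CDS} $(u,v,w)$ involves three distinct banks: the \emph{writer} $u$, the \emph{holder} $v$ and the \emph{reference} $w$. If its weight is $\delta^w_{u,v}\geq 0$, then $u$ owes $\delta^w_{u,v}(1-r_w)$ to $v$. Here $r_w\in[0,1]$ is the \emph{recovery rate} of $w$, i.e.\ the fraction of its liabilities that $w$ pays.

\emph{Throughout the paper, all systems are loss-free and regular:} there are no default costs, and $e_v>0$ for every bank $v$.

\subsection{Assets and liabilities}

For $r\in[0,1]^B$, the liabilities and assets are
\[
l_{u,v}(r)=\delta_{u,v}+\sum_w\delta^w_{u,v}(1-r_w),\qquad l_u(r)=\sum_v l_{u,v}(r),\qquad a_v(r)=e_v+\sum_u r_u\,l_{u,v}(r).
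\]
The vector $r$ is a \emph{solution} if $r_v=a_v(r)/\max(a_v(r),l_v(r))$ for all $v$. By regularity the right-hand side is continuous and positive. Hence a solution exists by Brouwer's theorem, and all its entries are positive. Bank $v$ is \emph{in default} if $r_v<1$. We call $v$ \emph{funded} if $e_v$ is at least the total weight of its outgoing contracts; such a bank never defaults.

Let $\chi_v$ be the unit vector of bank $v$. The vector of \emph{net payments} is
\begin{equation}\label{eq:net}
N(r)=\sum_{u,v} r_u\,l_{u,v}(r)\,(\chi_u-\chi_v).
\end{equation}
A vector $r\in[0,1]^B$ is then a solution exactly if every bank $v$ satisfies
\begin{equation}\label{eq:sol}
N_v(r)\le e_v,\quad\text{with equality if } r_v<1 .
\end{equation}
The \emph{equities} in a solution are $q=e-N(r)$. A solution is \emph{maximal} if it maximizes all equities simultaneously. The entries of $N(r)$ sum to zero, so the total equity is the same in all solutions. Thus if two solutions have different equities, then no solution is maximal.

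\subsection{Topologies and the dependency graph}

A structural regulation says which contracts may exist. It has to work for all weights, and for whatever funds remain after a shock.

\begin{definition}\label{def:top}
A \emph{topology} $T$ on $B$ consists of
\begin{itemize}
\item a set of \emph{safe} banks, including an \emph{outside bank} $t$; the other banks are \emph{risky};
\item a set of \emph{links} $(u,v)$ with $u\neq v$, including $(u,t)$ for every risky $u$;
\item a set of permitted CDSs $(u,v,w)$, each labeled \emph{covered} or \emph{naked}. For each of them $(u,v)$ is a link, and for the covered ones $(w,v)$ is a link too.
\end{itemize}
A system \emph{conforms} to $T$ if its safe banks are funded, its debts lie on links, its CDSs are permitted, and for all $w,v$ we have
\begin{equation}\label{eq:cover}
\sum_{u:\,(u,v,w)\text{ covered}}\delta^w_{u,v}\le\delta_{w,v}.
\end{equation}
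The topology is \emph{unambiguous} if every conforming system has a unique solution.
\end{definition}

A covered CDS may thus only insure a debt that the holder actually owns, while a naked CDS is unrestricted. A conforming system need not use all permitted contracts. The bank $t$ represents creditors outside the network, such as depositors.

The \emph{dependency graph} $G_T$ is a directed multigraph on the risky banks. Its edges are listed below, except that edges with a safe endpoint are omitted. Green edges express long positions and red edges express short positions, as in \cite{SSB}. In addition, we record a \emph{partner} for each edge, which may be a safe bank. The last column is used in Section \ref{sec:tools}.

\begin{center}
\begin{tabular}{lcccc}
contract & edge & color & partner & vector\\\hline
link $(w,z)$ & $w\to z$ & green & $w$ & $\chi_w-\chi_z$\\
covered CDS $(u,v,w)$ & $w\to u$ & green & $w$ & $\chi_w-\chi_u$\\
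naked CDS $(u,v,w)$ & $w\to u$ & green & $v$ & $\chi_v-\chi_u$\\
 & $w\to v$ & red & $u$ & $\chi_v-\chi_u$
\end{tabular}
\end{center}

When $r_w$ increases, money moves between the head of the edge and its partner. For a covered CDS, $w$ pays more to $v$ and $u$ pays less, so in effect money moves from $w$ to $u$. The edges in the last two rows are called \emph{naked edges}. An edge that comes from any CDS is a \emph{position} of its head, and its weight is the weight of the CDS. Cycles are always simple and directed.

Every system conforms to its \emph{own topology}. To obtain it, we add an isolated bank $t$ as the only safe bank, and take the contracts of positive weight together with the links that Definition \ref{def:top} requires. The CDSs of a holder $v$ on a reference $w$ are labeled covered if their total weight is at most $\delta_{w,v}$. Up to parallel edges, $G_T$ is then the dependency graph of \cite{SSB,PW}. The system is \emph{green} if this graph has no red edge, and \emph{RFC} if no cycle contains a red edge.

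\section{Properties of the solution space}

\paragraph{Previous work.} It is shown in \cite{PW} that regular green systems have a unique solution. The last theorem of that paper (Section 6.4) states the same for regular RFC systems.

\paragraph{An ambiguous RFC system.} The latter statement fails for the system in Figure \ref{fig:counter}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[bank/.style={circle,draw,minimum size=18pt,inner sep=0pt},>=latex]
\node[bank,label=left:{\fbox{\footnotesize 15}}] (u) at (0,0) {$u$};
\node[bank,label=right:{\fbox{\footnotesize 1}}] (t) at (3,0) {$t$};
\node[bank,label=right:{\fbox{\footnotesize 1}}] (w) at (1.5,1.9) {$w$};
\draw[->,very thick,blue] (u) -- node[left,black]{8} (w);
\draw[->,very thick,blue] (w) -- node[right,black]{8} (t);
\draw[->,very thick,brown] (u) -- node[below,black]{64} (t);
\draw[very thick,brown,densely dotted] (1.5,0) -- (w);
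\end{tikzpicture}
\caption{A regular RFC system with three solutions. Boxes show funds. The lower arrow is a CDS with reference $w$, and the other two arrows are debts.}
\label{fig:counter}
\end{figure}

\begin{theorem}\label{th:counter}
There is a regular RFC system with three banks that has three solutions, none of them maximal.
\end{theorem}

\begin{proof}
Let $e_u=15$, $e_w=e_t=1$, $\delta_{u,w}=\delta_{w,t}=8$ and $\delta^w_{u,t}=64$. The only red edge is $w\to t$, and no edge leaves $t$, so the system is RFC.

If one of $u,w$ pays in full, then so does the other, which gives the solution $(r_u,r_w)=(1,1)$. If both default, then $x=1-r_w$ satisfies $r_u=15/(8+64x)$ and $8(1-x)=1+8r_u$. This is equivalent to $8x^2-6x+1=0$, and yields the solutions $(\frac58,\frac34)$ and $(\frac38,\frac12)$. The equities $(q_u,q_w,q_t)$ are $(7,1,9)$ in the first solution and $(0,0,17)$ in the other two.
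\end{proof}

The proof in \cite{PW} treats each strongly connected component as a green system. The component $\{u,w\}$ does have only green edges. However, $u$ has written a naked CDS to a bank outside the component, and this contract drains money from the component exactly when $w$ is in trouble.

\paragraph{From ambiguity to hardness.} We recall three objectives from \cite{PW}. Over all solutions, Max\textsc{Equity} maximizes the equity of a given bank, Min\textsc{Default} minimizes the number of defaults, and Min\textsc{Unpaid} minimizes the total unpaid liabilities.

An \emph{observer} is a new bank with funds of at least $\frac12$ and a debt of $1$ to a new sink bank. It holds CDSs of total weight at most $\frac12$ on previously created banks, written by a private source bank with funds $1$. Adding observers does not affect the earlier banks, and it creates no new cycle of dependencies.

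\begin{theorem}\label{th:hard}
Let $H$ be any fixed system with rational data and at least two solutions, and let $\epsilon>0$. On systems built from disjoint copies of $H$ by adding observers, the optimal values of Max\textsc{Equity}, Min\textsc{Default} and Min\textsc{Unpaid} are NP-hard to approximate to an $n^{1-\epsilon}$ factor. In particular, this holds for regular RFC systems.
\end{theorem}

The proof follows the SAT reduction of \cite{PW}, with a copy of $H$ for each variable, and is given in Appendix \ref{app:hard}.

\section{Characterizing unambiguous topologies}\label{sec:main}

\subsection{Open cycles}

\begin{definition}
Let $Z$ be a cycle of $G_T$. For a bank $z$ on $Z$, let $\pi(z)$ be the partner of the edge of $Z$ that enters $z$. The cycle is \emph{open} if for every $z$ on $Z$, the sequence $z,\pi(z),\pi(\pi(z)),\dots$ eventually leaves $Z$. It is \emph{even} if it has an even number of red edges.
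\end{definition}

For an edge that is not naked, $\pi$ takes one step backwards along the cycle. This gives two simple observations.
\begin{itemize}
\item[(O1)] A cycle without naked edges is not open.
\item[(O2)] A cycle is open if it has a naked edge and the partners of all its naked edges lie outside the cycle.
\end{itemize}

\begin{theorem}\label{th:main}
A topology $T$ is unambiguous if and only if $G_T$ has no even open cycle. More precisely:
\begin{itemize}
\item[(a)] Any two distinct solutions of a conforming system differ at every bank of some even open cycle.
\item[(b)] If $G_T$ has an even open cycle, then there is a nonempty open set of funds and weights of the permitted contracts for which the system conforms to $T$ and has no maximal solution.
\end{itemize}
\end{theorem}

In Figure \ref{fig:counter}, the cycle $w\to u\to w$ is even and open. For a contrasting example, let $u$ write a naked CDS on $w$ to $v$, and let $v$ owe money to $w$. This system is not RFC. However, its cycle $w\to v\to w$ is odd, and its cycle $w\to u\to v\to w$ is not open, since $\pi(u)=v$ and $\pi(v)=u$. Hence its solution is unique for all weights.

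\subsection{Tools}\label{sec:tools}

Let $J(r)$ be the Jacobian of $N$, and let $J_U(r)$ be its principal submatrix on $U\subseteq B$. We write $\one$ for the all-ones vector. By \eqref{eq:net}, column $w$ of $J(r)$ is
\begin{equation}\label{eq:jac}
\sum_z l_{w,z}(r)\,(\chi_w-\chi_z)+\sum_{u,v}\delta^w_{u,v}\,r_u\,(\chi_v-\chi_u).
\end{equation}
For a covered CDS we substitute $\chi_v-\chi_u=(\chi_w-\chi_u)-(\chi_w-\chi_v)$. The column becomes
\begin{equation}\label{eq:cone}
\sum_z \mu_{w,z}\,(\chi_w-\chi_z)\;+\!\!\sum_{(u,v,w)\text{ covered}}\!\!\delta^w_{u,v}\,r_u\,(\chi_w-\chi_u)\;+\!\!\sum_{(u,v,w)\text{ naked}}\!\!\delta^w_{u,v}\,r_u\,(\chi_v-\chi_u),
\end{equation}
where $\mu_{w,z}=l_{w,z}(r)-\sum_{u:\,(u,z,w)\text{ covered}}\delta^w_{u,z}\,r_u$. By \eqref{eq:cover}, we have $\mu_{w,z}\ge0$.

For a risky bank $w$, let $A_w$ be the set of vectors that the table in Section \ref{sec:model} assigns to the links leaving $w$ and to the CDSs with reference $w$. This includes the contracts whose edges were omitted; in particular, $\chi_w-\chi_t\in A_w$. By \eqref{eq:cone}, column $w$ of $J(r)$ is a nonnegative combination of $A_w$.

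A \emph{selection matrix} on a set $U$ of risky banks is a $U\times U$ matrix whose column $w$ is a vector of $A_w$, restricted to $U$.

\begin{lemma}\label{lem:sign}
If a selection matrix on $U$ has negative determinant, then $U$ contains an even open cycle. Conversely, the vectors of the edges of an even open cycle form a selection matrix of determinant $-1$ on the banks of this cycle.
\end{lemma}

\begin{proof}
Merge all banks outside $U$ into a single root, and view a selected vector $\chi_a-\chi_b$ as an undirected edge $\{a,b\}$. The selection matrix $M$ is an oriented incidence matrix of this graph, without the row of the root. There are $|U|$ edges on $|U|+1$ vertices, and a cycle or loop would make the columns dependent. So if $\det M\ne0$, then the graph is a spanning tree.

In a spanning tree, there is exactly one way to assign the edges bijectively to non-root endpoints: every edge takes its endpoint farther from the root. Let $f(w)$ be the endpoint taken by the edge of column $w$. The Leibniz formula then has a single nonzero term,
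\[
\det M=\operatorname{sgn}(f)\prod_{w\in U}M_{f(w),w}.
\]
If $f(w)=w$, then the entry is $+1$, because a reference is never a party of its own CDS. Otherwise, the table shows that $w\to f(w)$ is an edge of $G_T$. This edge is green if the entry is $-1$ and red if it is $+1$, and its partner is the parent of $f(w)$ in the tree. Since $\pi$ moves towards the root, every nontrivial cycle of the permutation $f$ is an open cycle of $G_T$. If it has length $k$ and $j$ red edges, then it contributes the factor $(-1)^{k-1}(-1)^{k-j}=(-1)^{j+1}$. Hence $\det M<0$ requires a cycle with $j$ even.

Conversely, for an open cycle the edges $\{z,\pi(z)\}$ connect every bank to the root, so they form a spanning tree. The permutation $f$ is the cycle itself, and $\det M=(-1)^{j+1}$.
\end{proof}

Our second tool turns a negative minor into two solutions. We prove it in Appendix \ref{app:split}.

\begin{lemma}\label{lem:split}
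Fix the contracts of a system, a bank $t$ and a set $U\not\ni t$. Suppose that $N_w(\one)>0$ for all $w\in U$, and that $J_U(\one)$ has a negative principal minor. Then for every $\gamma>0$, we can add debts from $U$ to $t$ and choose positive funds such that
\begin{itemize}
\item $e_w\ge N_w(\one)-\gamma$ for all $w\in U$, where $N$ refers to the original contracts;
\item the banks outside $U$ are funded, and their funds can be taken arbitrarily large;
\item the system has two solutions with different equities, and so does every system with sufficiently close funds and weights.
\end{itemize}
\end{lemma}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Let $r\neq r'$ be solutions with equities $q$ and $q'$. Put $y=r-r'$, $m=(r+r')/2$ and $U=\{v: y_v\ne0\}$. All banks of $U$ are risky. Since $N$ is quadratic,
\[
J(m)\,y=N(r)-N(r')=q'-q .
\]
A bank $v\in U$ defaults in the solution where its recovery rate is lower, so it has no equity there. Hence $q_v-q'_v=\kappa_vy_v$ for some $\kappa_v\ge0$, and $\kappa_v=0$ implies $q_v=q_v'=0$. The matrix
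\[
Q=J_U(m)+\operatorname{diag}(\kappa)
\]
maps the restriction of $y$ to zero, so $\det Q=0$.

We write the added term of column $w$ as $\kappa_w(\chi_w-\chi_t)$. Together with \eqref{eq:cone}, this expresses column $w$ of $Q$ as a nonnegative combination of $A_w$, restricted to $U$. By multilinearity, $\det Q$ is a nonnegative combination of determinants of selection matrices. We show that one of its terms is strictly positive. Then another term must be negative, and Lemma \ref{lem:sign} provides the cycle.

Say that $w\in U$ \emph{points to} $z$ if $\chi_w-\chi_z$ has a positive coefficient in the combination for column $w$. Let $W$ be the set of banks in $U$ from which no sequence of pointers leaves $U$, and suppose that $W\ne\emptyset$. Banks of $W$ only point to banks of $W$. In particular they do not point to $t$, so they have $\kappa_w=0$, and hence $N_w(r)=e_w$.

We claim that $l_{w,z}(m)=0$ for all $w\in W$ and $z\notin W$. Since $w$ does not point to $z$, we have $\mu_{w,z}=0$ at $m$. With sums over the covered CDSs $(u,z,w)$, this gives
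\[
\sum_u\delta^w_{u,z}\,m_u=l_{w,z}(m)\ge\delta_{w,z}\ge\sum_u\delta^w_{u,z}.
\]
If $l_{w,z}(m)>0$, then one of these CDSs has positive weight, and its writer $u$ has $m_u=1$. Then $w$ points to $u\notin U$, which is impossible. This proves the claim.

As $l_{w,z}(m)$ is the average of the nonnegative numbers $l_{w,z}(r)$ and $l_{w,z}(r')$, no payment leaves $W$ in the solution $r$. Thus $0\ge\sum_{w\in W}N_w(r)=\sum_{w\in W}e_w>0$, a contradiction.

So $W$ is empty. For each $w\in U$, select the first pointer on a shortest sequence that leaves $U$. If we order the banks by the length of this sequence, the resulting selection matrix is triangular with unit diagonal. It has a positive coefficient, so it gives a strictly positive term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Let $Z$ be an even open cycle on the set $U$. For $w\in U$, let $c_w$ be the vector of the edge of $Z$ that leaves $w$. We choose weights such that $c_w$ dominates column $w$ of the Jacobian. At the same time, every bank of $U$ must owe more than it is owed, so that it can default with positive funds.

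If the edge leaving $w$ comes from a link $(w,z)$, let $g(w)=z$. If it comes from a covered CDS $(u,v,w)$, let $g(w)=v$. If it is naked, $g(w)$ is undefined. For $\eta>0$, let $h\in\mathbb{R}^U$ solve
\[
h_w=1+\frac1{1+\eta}\sum_{z\in U:\,g(z)=w}h_z .
\]
The matrix on the right is nonnegative with column sums below $1$, so its geometric series gives a solution with all $h_w\ge1$. For each $w\in U$, we create contracts according to the edge that leaves $w$:
\begin{itemize}
\item for a link, a debt of $h_w$ from $w$ to $g(w)$ and a debt of $\eta h_w$ from $w$ to $t$;
\item for a covered CDS, the same two debts, and the CDS itself with weight $h_w$;
\item for a naked CDS, a debt of $(1+\eta)h_w$ from $w$ to $t$, and the CDS itself with weight $h_w/\eta$.
\end{itemize}
Debts on the same link are added, and all other weights are zero. These contracts are permitted by $T$ and satisfy \eqref{eq:cover}. No CDS pays at $r=\one$, so for $w\in U$,
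\[
N_w(\one)=(1+\eta)h_w-\sum_{z:\,g(z)=w}h_z=1+\eta>0 .
\]
By \eqref{eq:jac}, column $w$ of $J_U(\one)$ is the restriction of $h_w(c_w+\eta\chi_w)$ in the first two cases, and of $\frac{h_w}{\eta}\,(c_w+\eta(1+\eta)\chi_w)$ in the third. After dividing the columns by these positive factors, the matrix tends to the selection matrix of $Z$ as $\eta\to0$. By Lemma \ref{lem:sign}, we get $\det J_U(\one)<0$ for small $\eta$.

Lemma \ref{lem:split} now yields a conforming system such that all nearby systems have two solutions with different equities, and hence no maximal solution. The conforming parameters form a convex set. Its interior is nonempty, as we see by taking unit debts, small CDS weights and large funds. Therefore every neighborhood of our system contains a nonempty open set of conforming parameters.
\end{proof}

\section{Recognizing unambiguous topologies}

Theorem \ref{th:main} replaces a quantifier over all real weights and funds by a finite certificate. In general, this certificate is still hard to find.

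\begin{theorem}\label{th:conp}
Deciding whether a topology is unambiguous is coNP-complete, even if it permits only two CDSs.
\end{theorem}

\begin{proof}
An even open cycle can be verified in polynomial time, so the problem is in coNP. Given a digraph and distinct vertices $a_1,b_1,a_2,b_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$ \cite{FHW}. Take the vertices as risky banks and the arcs as links. Add $t$, the naked CDSs $(t,a_2,b_1)$ and $(t,a_1,b_2)$, and the links required by Definition \ref{def:top}.

The only naked edges are the red edges $b_1\to a_2$ and $b_2\to a_1$, and both have partner $t$. By (O1) and (O2), the even open cycles are the cycles through both of these edges. Such a cycle exists exactly if the two disjoint paths exist.
\end{proof}

We now discuss three cases where the criterion is easy to test.

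\paragraph{The corrected RFC condition.} The RFC property only keeps the red edge of a naked CDS off all cycles. The right requirement does the same for its green edge. For a rule that applies to types of banks, and allows several banks of each type, nothing weaker is possible.

\begin{corollary}
If no cycle of $G_T$ contains a naked edge, then $T$ is unambiguous. Otherwise, replace each bank by three clones, and permit every contract of $T$ between arbitrary clones of the banks involved. The resulting topology is ambiguous.
\end{corollary}

\begin{proof}
The first claim follows from (O1). For the second, take a cycle with a naked edge and traverse it twice, first through the first clones and then through the second clones. This gives an even cycle. Choose its naked edges such that their partners are third clones. Then it is open by (O2).
\end{proof}

\paragraph{Unrestricted lending.} If ordinary lending is not restricted, there is little room for naked CDSs. Here we ignore CDSs with a safe reference, which never pay.

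\begin{corollary}
Suppose that all ordered pairs of distinct risky banks are links. Then $T$ is unambiguous if and only if all naked CDSs have safe writers, and those with a risky holder all share one reference or all share one holder.
\end{corollary}

\begin{proof}
A naked CDS $(u,v,w)$ with a risky writer gives the even open cycle $w\to u\to w$. If there is none, then all naked edges are red and have safe partners. An even open cycle then contains two red edges with different tails and different heads. Conversely, any two such edges can be completed to an even open cycle by at most two links. No two such edges exist exactly if all red edges have a common tail or all have a common head.
\end{proof}

\paragraph{Central clearing.} We call a topology \emph{centrally cleared} if every CDS is labeled naked and has a safe writer or a safe holder. This describes a market where banks only trade CDSs with a counterparty that cannot fail.

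\begin{corollary}
If $T$ is centrally cleared and the links between risky banks form an acyclic graph, then we can decide in polynomial time whether $T$ is unambiguous.
\end{corollary}

\begin{proof}
Every cycle contains a naked edge, so it is open by (O2). After subdividing each green edge once, the even cycles are the cycles of even length. Whether a digraph has a cycle of even length can be decided in polynomial time \cite{RST,McC}.
\end{proof}

\section{Restricting the funds}

The constructions of Section \ref{sec:main} use CDSs that are large compared to the funds of the banks involved. We now show that this is unavoidable.

\begin{theorem}\label{th:back}
Consider a system that conforms to a topology $T$. If the funds of every risky bank are at least the total weight of its positions that lie on even cycles of $G_T$, then the solution is unique.
\end{theorem}

\begin{proof}
Let $r\ne r'$ be solutions, and let $U$ be the set where they differ. Call an edge between two banks of $U$ \emph{active} if it is green and $r-r'$ has the same sign at both ends, or if it is red and the signs differ. Every cycle of active edges is even. Let $X$ be a strongly connected component of the active graph that no active edge enters. Then every active edge with its head in $X$ has its tail in $X$, and lies on an even cycle.

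Let $v\in X$ maximize $\max(r_v/r'_v,\,r'_v/r_v)$, and let $\omega>1$ be this maximum. By symmetry, assume that $r_v=\omega r'_v$, and put $\zeta=1-1/\omega$. The choice of $v$ implies the following.
\begin{itemize}
\item If $(u,v)$ is a link, then $r_u\le\omega r'_u$.
\item If $v$ writes a CDS on $w$, then $r_w-r'_w\le\zeta$ if this position is active, and $r_w-r_w'\le0$ otherwise.
\item If $v$ holds a naked CDS on $w$, then $r'_w-r_w\le\zeta$ if this position is active, and $r'_w-r_w\le0$ otherwise.
\end{itemize}
Let $P_{\rm out}$ and $P_{\rm in}$ be the total weights of the active positions of these two kinds. By assumption, $P_{\rm out}+P_{\rm in}\le e_v$. Since $v$ defaults in $r'$, we have $r'_v\,l_v(r')=a_v(r')$, and therefore
\begin{equation}\label{eq:low}
a_v(r)\ge r_v\,l_v(r)\ge r_v\,l_v(r')-\zeta P_{\rm out}=\omega\,a_v(r')-\zeta P_{\rm out}.
\end{equation}

To bound $a_v(r)$ from above, we use \eqref{eq:cover} to pair each covered CDS held by $v$ with an equally large part of the debt it insures. The income of $v$ then consists of three kinds of terms.

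An uninsured debt of weight $\delta$ from $u$ yields $\delta r_u\le\omega\,\delta r'_u$. A covered CDS $(u,v,w)$ of weight $\delta$ and its part of the debt together yield $\delta(r_w+r_u(1-r_w))$. This expression is nondecreasing in both rates. With $\hat r=\max(r,r')$ taken coordinatewise, it is thus at most
\[
\delta\big(\hat r_w+\hat r_u(1-\hat r_w)\big)\le\omega\,\delta\big(r'_w+r'_u(1-r'_w)\big).
\]
Finally, a naked CDS $(u,v,w)$ of weight $\delta$ yields $\delta r_u(1-r'_w)+\delta r_u(r'_w-r_w)$. This is at most $\omega\,\delta r'_u(1-r'_w)$, plus $\zeta\delta$ if the position is active. Altogether,
\[
a_v(r)\le e_v+\omega\,(a_v(r')-e_v)+\zeta P_{\rm in}.
\]
Together with \eqref{eq:low}, we get $(\omega-1)e_v\le\zeta e_v=(\omega-1)e_v/\omega$. This contradicts $\omega>1$ and $e_v>0$.
\end{proof}

\subsection{The weakest capital rule}

Let $b_v$ and $s_v$ be the total weights of the CDSs that $v$ holds and writes, i.e.\ the protection it has bought and sold. A \emph{capital rule} is an arbitrary function $F:\mathbb{R}_{\ge0}^2\to\mathbb{R}_{\ge0}$, and a system \emph{obeys} it if $e_v\ge F(b_v,s_v)$ for all $v$. Such a rule can be checked one bank at a time.

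\begin{theorem}\label{th:rule}
All systems that obey $F$ have a unique solution if and only if $F(b,s)\ge b+s$ for all $b,s\ge0$.
\end{theorem}

\begin{proof}
Sufficiency follows by applying Theorem \ref{th:back} to the own topology of the system. For necessity, suppose that $F(b,s)<d<b+s$. Take a bank $t$ and the set $U=\{x_1,x_2,y_1,y_2\}$. Each bank of $U$ has a debt of $d$ to $t$. Bank $x_i$ holds a CDS of weight $b$ on $y_i$ and writes a CDS of weight $s$ on $x_{3-i}$, both with $t$ as the other party. The banks $y_i$ do the same with the letters exchanged.

Then $N_w(\one)=d>0$ on $U$. By \eqref{eq:jac}, the vector $(1,1,-1,-1)$ is an eigenvector of $J_U(\one)$ with eigenvalue $d-b-s<0$. If all principal minors were nonnegative, then $\det(J_U(\one)+\tau I)$ would be positive for all $\tau>0$, which excludes a negative eigenvalue. Hence Lemma \ref{lem:split} applies. With $\gamma=d-F(b,s)$ and $e_t$ large, it gives a system that obeys $F$ and has two solutions.
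\end{proof}

Note that observers, their sources and their sink satisfy $e_v\geq b_v+s_v$. So the hardness in Theorem \ref{th:hard} needs no violation of this rule outside the copies of $H$.

\subsection{Computing the solution}

Under the same rule, we can find a vector close to the true solution. In general networks this task is FIXP-complete \cite{IKV}.

\begin{theorem}
Let $0<\lambda\le1$, and consider a system with rational data where $b_v+s_v\le\lambda e_v$ for all $v$. Given $\epsilon>0$, we can compute all recovery rates of the unique solution up to an additive error of $\epsilon$, in time polynomial in the input size and $1/\epsilon$. For fixed $\lambda<1$, the time is polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
For $\rho\in[0,1]^B$, consider the debt-only system with funds $e$ and debts $l_{u,v}(\rho)$. It has a unique solution $\Phi(\rho)$, which can be computed exactly in polynomial time for rational $\rho$ \cite{EN}. The solution $r^*$ of the original system is a fixed point of $\Phi$.

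Let $r=\Phi(\rho)$, $r'=\Phi(\rho')$ and $d=\|\rho-\rho'\|_\infty$. Suppose that $\omega=\max_u r_u/r'_u$ exceeds $1$ and is attained at $v$. Then $v$ defaults in $r'$, so its assets there are $a'=r'_v\,l_v(\rho')$. It follows that
\[
\omega a'-s_vd\;\le\; r_v\,l_v(\rho)\;\le\; e_v+\sum_u r_u\,l_{u,v}(\rho)\;\le\; e_v+\omega(a'-e_v)+b_vd .
\]
Hence $\omega\le1+\lambda d$, and $r_u-r_u'\le1-1/\omega$ for all $u$. By symmetry,
\[
\|\Phi(\rho)-\Phi(\rho')\|_\infty\le\psi(d):=\frac{\lambda d}{1+\lambda d}.
\]
We iterate $\Phi$ from $\one$, rounding down to multiples of $\xi$ after each step. Since $\psi$ is increasing and $1$-Lipschitz, the distance to $r^*$ after $k$ steps is at most
\[
\psi^k(1)+k\xi\le\min\Big(\lambda^k,\frac1{k+1}\Big)+k\xi .
\]
It suffices to take $k=\lceil2/\epsilon\rceil$, or $k=\lceil\ln(2/\epsilon)/(1-\lambda)\rceil$ if $\lambda<1$, and $\xi=\epsilon/(2k)$.
\end{proof}

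\subsection{Combined restrictions}

A regulator who knows the topology may only demand funds for some of the positions. For a set $\Gamma$ of positions, call a conforming system \emph{$\Gamma$-backed} if the funds of each risky bank are at least the total weight of its positions in $\Gamma$. Under central clearing, there is a unique smallest set $\Gamma$ that works.

\begin{theorem}\label{th:comb}
Let $T$ be centrally cleared. All $\Gamma$-backed systems have a unique solution if and only if $\Gamma$ contains every position that lies on an even cycle of $G_T$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{th:back}. For necessity, let $Z$ be an even cycle on a set $U$ that contains a position $p\notin\Gamma$. Give each bank of $U$ a debt of $2$ to $t$, and put a debt of $1$ on each link used by $Z$. Give weight $K$ to the CDS of $p$, and weight $\frac12$ to the other CDSs used by $Z$. All other weights are zero. Then $N_w(\one)\ge1$ for all $w\in U$.

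Each of these CDSs has a safe party, so the only nonzero off-diagonal entries of $J_U(\one)$ belong to the edges of $Z$. They are negative for green edges and positive for red edges, while the diagonal entries are $2$ or $3$. Since $Z$ is even, we get $\det J_U(\one)\le3^{|U|}-K\,2^{-|U|}$, which is negative for large $K$.

Lemma \ref{lem:split} with $\gamma=\frac12$ gives a conforming system with two solutions and $e_w\ge\frac12$ on $U$. Only banks of $U$ have positions of positive weight, each has at most one, and those in $\Gamma$ have weight $\frac12$. So the system is $\Gamma$-backed.
\end{proof}

Outside central clearing, we only have the sufficient condition of Theorem \ref{th:back} for combined restrictions. We also leave open whether the solution can be approximated efficiently in every unambiguous topology, and what the exact conditions are in the presence of default costs.

\appendix

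\section{From a negative minor to two solutions}\label{app:split}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Adding a debt of $\tau>0$ from each bank of $U$ to $t$ increases $N_w(\one)$ on $U$, and replaces $J_U(\one)$ by $J_U(\one)+\tau I$. Each principal minor is a monic polynomial in $\tau$. So for small $\tau$, no principal minor is zero and one of them is still negative. Fix such a $\tau$.

Let $V\subseteq U$ be an inclusion-minimal set with $\det J_V(\one)<0$. Pick $v\in V$ and put $W=V\setminus\{v\}$. Then $\det J_W(\one)>0$, where the empty determinant is $1$. Give every bank outside $V$ any amount of funds that exceeds the total weight of its outgoing contracts. These banks satisfy the inequality in \eqref{eq:sol} strictly for every $r\in[0,1]^B$, and we fix their recovery rates at $1$.

Let $r^*$ equal $1-\varepsilon$ on $W$ and $1$ elsewhere. For small $\varepsilon>0$, continuity gives
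\[
\det J_V(r^*)<0<\det J_W(r^*),
\]
and for all $w\in V$, the value $N_w(r^*)$ is positive and exceeds the lower bound required for $e_w$. Set $e_w=N_w(r^*)$ for $w\in W$.

By the implicit function theorem, there is a smooth curve $r(\rho)$ for $\rho$ near $1$, with $r(1)=r^*$ and $r_v(\rho)=\rho$, that only changes the coordinates in $V$ and satisfies $N_w(r(\rho))=e_w$ for all $w\in W$. Let $\varphi(\rho)=N_v(r(\rho))$. Its derivative at $1$ is the Schur complement of $J_W(r^*)$ in $J_V(r^*)$, so
\[
\varphi'(1)=\frac{\det J_V(r^*)}{\det J_W(r^*)}<0 .
\]
Choose $\rho<1$ so close to $1$ that $\varphi(\rho)>\varphi(1)$, the entries of $r(\rho)$ on $V$ lie in $(0,1)$, and $J_V(r(\rho))$ is invertible. Set $e_v=\varphi(\rho)$.

By \eqref{eq:sol}, both $r(\rho)$ and $r^*$ are solutions. In the first, the defaulting banks are $V$, and $q_v=0$. In the second, the defaulting banks are $W$, and $q_v=\varphi(\rho)-\varphi(1)>0$. In both solutions, the Jacobian on the defaulting banks is invertible, and all other banks have positive equity. By the implicit function theorem, both solutions therefore persist, with the same defaulting banks and positive equity elsewhere, under small changes of the funds and weights.
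\end{proof}

\section{Details of the hardness proof}\label{app:hard}

\begin{proof}[Proof of Theorem \ref{th:hard}]
We write $x_z=1-r_z$ for the \emph{loss rate} of a bank, and $(a)^+=\max(a,0)$. Consider an observer $z$ with funds $1-c$, where $0<c\le\frac12$, that holds CDSs of weights $\delta_j$ on banks $w_j$. Its source is funded, so in every solution
\[
x_z=\Big(c-\sum_j\delta_jx_{w_j}\Big)^+,\qquad q_z=\Big(\sum_j\delta_jx_{w_j}-c\Big)^+ .
\]
We specify observers by the first of these equations.

Some bank $v$ of $H$ has different loss rates $a<b$ in two solutions. Fix rational numbers $\theta\in(a,b)$ and $0<\eta\le\min\big(\frac{\theta-a}2,\frac{b-\theta}4\big)$. These are constants of the reduction.

Let $\phi$ be a 3-CNF formula with $L$ clauses. For each variable $i$, take a copy of $H$, in which $v$ is called $v_i$. Add three observers with
\[
x_{f_i}=\big(\tfrac\theta2-\tfrac12x_{v_i}\big)^+,\qquad x_{g_i}=\tfrac12-\tfrac12x_{v_i},\qquad x_{p_i}=\big(\tfrac{1-\theta}4-\tfrac12x_{g_i}\big)^+=\tfrac14\,(x_{v_i}-\theta)^+ .
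\]
The bank $p_i$ represents the positive literal, and $f_i$ represents the negative one. At most one of them has a positive loss rate, whichever solution the copy of $H$ takes. For each clause $j$, add an observer $c_j$, and then add an output observer $o$, with
\[
x_{c_j}=\Big(\tfrac\eta6-\tfrac16\sum_{\text{literals $z$ of clause $j$}}x_z\Big)^+,\qquad x_o=\Big(\nu-\tfrac1{2L}\sum_jx_{c_j}\Big)^+,\qquad\text{where }\nu=\tfrac{\eta}{12L}.
\]
Finally, add $K$ \emph{final} observers, each with loss rate $(\frac\nu4-\frac12x_o)^+$.

Suppose that $\phi$ has a satisfying assignment. In copy $i$, choose the solution with $x_{v_i}=b$ if variable $i$ is true, and the one with $x_{v_i}=a$ otherwise. True literals then have a loss rate of at least $\eta$, so all $x_{c_j}$ are zero and $x_o=\nu$. Every final observer pays in full and has equity $\nu/4$. The number of defaults and the total unpaid liabilities are both $O(L)$.

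Now suppose that $\phi$ is unsatisfiable, and consider any solution. Set variable $i$ to true exactly if $x_{v_i}>\theta$. False literals have loss rate $0$, so some clause has $x_{c_j}=\eta/6$, and hence $x_o=0$. Then all $K$ final observers default, each with equity $0$ and unpaid liabilities $\nu/4$.

Thus the largest possible equity of a final observer is positive exactly if $\phi$ is satisfiable. For Min\textsc{Default} and Min\textsc{Unpaid}, the optimum is $O(L)$ in the first case and $\Omega(K/L)$ in the second. Let $K=L^k$ for a fixed integer $k>2/\epsilon$. Then the construction has polynomial size, $n=\Theta(K)$, and the gap $\Omega(n^{1-2/k})$ exceeds $n^{1-\epsilon}$ for large $L$.

If $H$ is the system of Theorem \ref{th:counter}, then the whole construction is regular and RFC.
\end{proof}

\end{document}
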